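\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\ind}{\mathbf1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\operatorname{KL}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cx}{\preceq_{\rm cx}}\newcommand{\eps}{\varepsilon}
\newcommand{\Sm}{\mathcal S}\newcommand{\FF}{\mathcal F}
\title{An exact Bernoulli theorem for linear sections of\\regular products, Haar matrices and random signs}
\author{Claude}
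\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Let $Y$ be obtained by conditioning a product of regular densities on an arbitrary linear subspace. A regular density is even and uniformly log-concave, has a sufficiently wide support, and has controlled curvature up to the boundary. The class contains the density $\prod_i(1-\ip{u_i}{x}^2)^{\beta}$, $\beta\ge6$, on any symmetric polytope. We prove that every subgaussian vector with values in the support of $Y$ is exactly a sum of $k$ dependent copies of $Y$, where $k$ depends only on the regularity constant. Both hypotheses are necessary up to scaling. This solves Talagrand's convexity problem for all these measures, which need be neither products nor unconditional. It also shows that every subgaussian family of matrix contractions, in the natural normalization, is a sum of a universal number of families of independent Haar unitaries. On the discrete cube, it shows that a bounded sumset of any symmetric set of density at least $2/3$ contains all even lattice points of a large convex set. The proof combines a fixed point for exchangeable couplings with a residual estimate and a degree argument. The uniform measure on a general convex body is not covered.
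\end{abstract}
\tableofcontents
\clearpage

\section{The results and the plan of the proof}
Throughout, $G$ is a standard Gaussian vector of the appropriate dimension, $\eps$ is a vector of independent symmetric signs, and $|\cdot|$ is the Euclidean norm. Fix $\kappa\ge6$. Let $b$ be an even concave $C^2$ function on $\R^d$ with $b(0)=1$, and let $W$ be an even $C^2$ function on $\{b>0\}$. We call any positive multiple of
\[
f(x)=e^{-|x|^2/2-W(x)}\ind_{\{b(x)>0\}}
\]
a \emph{$\kappa$-regular factor} if
\begin{equation}\label{regular}
W+4\log b\ \text{ is convex},\qquad \nabla^2W\preceq\kappa b^{-2}I,\qquad \E b(2G)\ge0.
\end{equation}
Taking $b\equiv1$ gives all even smooth potentials with Hessian between $I$ and $(1+\kappa)I$. Lemma~\ref{examples} shows that rescaled symmetric beta densities with exponent at least $6$ are $6$-regular. It also attaches a $6$-regular factor to every norm, in every dimension.

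Take finitely many $\kappa$-regular factors $f_i$ on $\R^{d_i}$, with data $b_i,W_i$. Take any linear maps $T_i:\R^n\to\R^{d_i}$ for which $Q=\sum_iT_i^{\mathsf T}T_i$ is invertible. Let $Y$ be a random vector in $\R^n$ with
\begin{equation}\label{model}
\text{density proportional to }\prod_if_i(T_ix)\quad\text{on}\quad K=\{x:b_i(T_ix)>0\text{ for all }i\}.
\end{equation}
Thus $(T_iY)_i$ has the product law conditioned on a subspace. No assumption is made on the position or the dimension of that subspace.

Write $A\in\Sm_k(Y)$ if $A$ has the law of $Y^1+\dots+Y^k$, where each $Y^j$ has the law of $Y$. The summands may be dependent in any way.

\begin{theorem}\label{main}
There is an even integer $k\le C\kappa^{3/2}$, depending only on $\kappa$, with the following property. Let $Y$ be as in \eqref{model}, and let $A$ be a random vector such that
\begin{equation}\label{hyp}
A\in\overline K\ \text{ a.s.},\qquad \E e^{\ip{h}{A}}\le e^{\ip{Q^{-1}h}{h}/2}\quad(h\in\R^n).
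\end{equation}
Then $A\in\Sm_k(Y)$. In particular this holds whenever $A$ is dominated by $Y$ in convex order. Conversely, if $A\in\Sm_m(Y)$, then $A/m$ satisfies \eqref{hyp}.
\end{theorem}

Call $A$ \emph{subgaussian} if $\E e^{\ip hA}\le e^{|h|^2/2}$ for all $h$. Such a vector is centered. Spaces of matrices carry the real inner product $\operatorname{Re}\operatorname{tr}(x^*y)$. In the next theorem the blocks of $A$ are not assumed independent.

\begin{theorem}\label{blocks}
There is a universal even integer $k$ for which the following hold, for any finite number of blocks of any dimensions.
\begin{enumerate}
\item[\rm(i)] Let $U=(U_i)$ consist of independent Haar matrices, each from a unitary group $\mathrm U(d_i)$ or from an orthogonal group $\mathrm O(d_i)$, with $d_i\ge2$ in the latter case. Let $A=(A_i)$ consist of matrices of the same sizes and over the same fields. If $\|A_i\|_{\rm op}\le1$ for all $i$ and $(\sqrt{d_i}A_i)_i$ is subgaussian, then $A\in\Sm_k(U)$.
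\item[\rm(ii)] Let $N_i$ be seminorms with $\E N_i(G)\le1$. Let $H=(H_i)$ consist of independent standard Gaussian vectors conditioned on $\{N_i\le3\}$. If $A$ is subgaussian and $N_i(A_i)\le3$ for all $i$, then $A\in\Sm_k(H)$.
\item[\rm(iii)] Let $\lambda$ be a positive integer. If $A$ takes values in $\Z^n\cap[-\lambda,\lambda]^n$ and $A/\lambda$ is subgaussian, then $2A\in\Sm_{\lambda k}(\eps)$.
\end{enumerate}
\end{theorem}

An exact representation can be tested on sets that are not convex. Write $\Sigma_qD=D+\dots+D$, with $q$ summands.

\begin{corollary}\label{convexity}
\begin{enumerate}
\item[\rm(i)] There is $q=q(\kappa)$ with the following property. If $Y$ is as in \eqref{model} and $D$ is a Borel set with $\PP(Y\in D)\ge2/3$, then $\Sigma_qD$ contains a closed symmetric convex set $D'$ with $\PP(Y\in D')\ge1/2$.
\item[\rm(ii)] The same holds for the vectors $U$ and $H$ of Theorem~\ref{blocks}, with a universal $q$ and with $1-1/q$ in place of $2/3$.
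\item[\rm(iii)] There is a universal $q$ with the following property. If $D=-D\subset\{-1,1\}^n$ has density at least $2/3$, then there is a norm with $\E\|\eps\|\le1$ such that every $z\in(2\Z)^n$ is a sum of at most $q(1+\|z\|)$ elements of $D$.
\end{enumerate}
\end{corollary}

The Bernoulli theorem of Bednorz and Lata\l a \cite{BL} has a dual form: a subgaussian vector with bounded coordinates is a conditional expectation of a multiple of $\eps$. Hu, Wang and Wu \cite{HWW} prove a truncation principle of this kind for capped exponentials and treat all independent symmetric coordinates with log-concave tails. Bednorz, Martynek and Meller \cite{BMM} give an invariant variational proof, and leave dependent coordinates outside its scope. Comparisons of suprema and of convex order for dependent log-concave vectors have since appeared in \cite{Tilts,Weak}. These comparisons concern convex test functions. Theorems~\ref{main} and \ref{blocks} replace the conditional expectation by a sum of bounded length.

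Talagrand \cite{Tal} asked whether a bounded sumset of a set of large Gaussian measure contains a large convex set. Song \cite{Song} restated the question in terms of sums of Gaussian vectors, and Hua, Song and Tudose \cite{HST} answered it: a vector dominated by $G$ in convex order is a sum of three copies of $G$. This is the closest earlier result. Its Gaussian summands do not stay in $K$, and the Gaussian measure of $K$ may be exponentially small in $n$. We need summands that stay in $K$ and have a prescribed non-Gaussian law.

The proof has two parts. Sections~\ref{boundarysec}--\ref{fixedsec} show that every centered, uniformly log-concave vector in $K$ is a sum of boundedly many copies of $Y$. Section~\ref{truncsec} reduces \eqref{hyp} to that case. Both parts rest on one estimate: if a log-concave perturbation of $Y$ has its barycenter deep inside $K$, then it rarely comes close to any one constraint. The external inputs are Pr\'ekopa's theorem \cite{Prekopa}, Strassen's theorem \cite{Strassen}, the theorems of Schauder and Borsuk \cite{Deimling}, and three inequalities stated in the next section.

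\section{Sums of copies, convex order, and Gibbs labels}\label{prelim}
Gluing of couplings gives the following rules. If $A\in\Sm_k(Y)$ and $A'\in\Sm_{k'}(Y)$ are defined on one space, then $A+A'\in\Sm_{k+k'}(Y)$. If $A\in\Sm_k(Y)$ and $Y\in\Sm_{k'}(Z)$, then $A\in\Sm_{kk'}(Z)$. Representations of independent blocks combine into a representation of the whole vector. The laws in $\Sm_k(Y)$ form a convex set. By tightness, the relation $A\in\Sm_k(Y)$ survives weak limits of both $A$ and $Y$. For symmetric $Y$, adding $Y-Y$ gives $\Sm_k(Y)\subset\Sm_{k+2}(Y)$.

We write $A\cx B$ if $\E\phi(A)\le\E\phi(B)$ for all convex $\phi$. For integrable vectors, Lipschitz convex test functions suffice. If $A\in\Sm_k(Y)$, then $A/k\cx Y$ by convexity.

A law is \emph{$\lambda$-log-concave} if its density is $e^{-\lambda|x|^2/2}$ times a log-concave function. Let $Z$ have such a law $\pi$. Harg\'e's inequality \cite{Harge} states that
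\begin{equation}\label{harge}
Z-\E Z\cx\lambda^{-1/2}G.
\end{equation}
Talagrand's transport inequality holds for $\pi$ \cite{BobLed}: for every law $\pi'$ there is a coupling of $Z\sim\pi$ and $Z'\sim\pi'$ with
\begin{equation}\label{transport}
\E|Z-Z'|^2\le\frac2\lambda\KL(\pi'\Vert\pi).
\end{equation}
Finally, van Handel's form of the subgaussian comparison theorem \cite{vH} (see also \cite{ST}) provides a universal $C_1\ge1$ such that
\begin{equation}\label{comparison}
A\text{ subgaussian}\quad\Longrightarrow\quad A\cx C_1G.
\end{equation}

Let $L$ be a label with at least two and finitely many values $l$, taken with probabilities $p_l>0$. Let $\mathcal E$ be the space of families $a=(a_l)$ in $\R^n$ with $\sum_lp_la_l=0$. Put
\[
\|a\|_*=\inf\{t\ge0:a_L\cx tG\}.
\]
This is finite by \eqref{comparison}, and the infimum is attained. Convexity of the test functions and symmetry of $G$ make it a norm on $\mathcal E$. The following construction is that of \cite[Proposition 3.3]{HST}. We include the proof because we need continuity in $a$.

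\begin{lemma}[Gibbs labels]\label{gibbs}
Let $\Gamma=\tau G$ with $\tau>0$. For $\|a\|_*\le\tau/2$ there are $u_l\in\R$ and $v_l\in\R^n$ such that the log-concave weights
\[
\chi_l(g)=\frac{e^{u_l+\ip{v_l}{g}}}{\sum_{l'}e^{u_{l'}+\ip{v_{l'}}{g}}}
\quad\text{satisfy}\quad \E\chi_l(\Gamma)=p_l,\quad \E[\Gamma\chi_l(\Gamma)]=p_la_l.
\]
The parameters depend continuously on $a$, and those of $-a$ are $(u_l,-v_l)$.
\end{lemma}
\begin{proof}
Consider
\[
J_a(u,v)=\E\log\sum_le^{u_l+\ip{v_l}{\Gamma}}-\sum_lp_l\bigl(u_l+\ip{v_l}{a_l}\bigr).
\]
Adding the same pair to all $(u_l,v_l)$ does not change $J_a$, so we work on the subspace $\sum_lp_l(u_l,v_l)=0$. There $\phi(g)=\max_l(u_l+\ip{v_l}{g})$ is nonnegative, and it vanishes identically only when $(u,v)=0$. Since $2a_L\cx\Gamma$,
\[
\sum_lp_l(u_l+\ip{v_l}{a_l})=\tfrac12\sum_lp_l(u_l+\ip{v_l}{2a_l})\le\tfrac12\E\phi(\Gamma).
\]
Hence $J_a\ge\frac12\E\phi(\Gamma)$, so $J_a$ is coercive uniformly in $a$. It is strictly convex on the subspace. Its unique minimizer is therefore continuous in $a$, and the first-order conditions are the stated identities. The last assertion follows from $J_{-a}(u,-v)=J_a(u,v)$.
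\end{proof}

\section{Regular factors and the boundary estimate}\label{boundarysec}
\begin{lemma}\label{examples}
The following functions are $6$-regular factors.
\begin{enumerate}
\item[\rm(a)] The function $(1-x^2/c)_+^\beta$ on $\R$, where $\beta\ge6$ and $c=2(\beta-4)$.
\item[\rm(b)] The function $e^{-|x|^2/2}\bigl(3-\E N(x+G)\bigr)_+^4$ on $\R^d$, where $N$ is any seminorm with $\E N(G)\le1$. In this case $\{N<2\}\subset\{b>0\}\subset\{N<3\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $b=1-x^2/c$ and $W=-\beta\log b-x^2/2$. Then
\[
(W+4\log b)''=\frac{1+x^2/c}{b^2}-1\ge0,\qquad W''\le\frac{2\beta}{(\beta-4)b^2}\le\frac6{b^2},
\]
and $\E b(2G)=1-4/c\ge0$.

(b) Put $\phi(x)=\E N(x+G)$. It is smooth, even and convex, with $N\le\phi\le N+1$. For a unit vector $e$, conditional Jensen gives $N(e)\,\E|\ip eG|\le1$. Thus $N$ and $\phi$ are $\sqrt{\pi/2}$-Lipschitz. Gaussian integration by parts gives $\partial_e^2\phi(x)=\E[\partial_eN(x+G)\ip eG]\le1$. Take $c=3-\phi(0)\ge2$, $b=(3-\phi)/c$ and $W=-4\log b$. Then
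\[
\nabla^2W=\frac{4\nabla^2\phi}{cb}+\frac{4\nabla\phi\otimes\nabla\phi}{c^2b^2}\preceq\frac{2+\pi/2}{b^2}I.
\]
Finally $\E\phi(2G)=\sqrt5\,\E N(G)<3$.
\end{proof}

Let $Y$ be as in \eqref{model}. Replacing $x$ by $Q^{1/2}x$, we assume in the proofs that
\begin{equation}\label{frame}
Q=I,\qquad\text{that is,}\qquad\sum_i|T_ih|^2=|h|^2.
\end{equation}
From now on, for $x\in K$,
\[
W(x)=\sum_iW_i(T_ix),\qquad\omega_i(x)=b_i(T_ix)^{-2}\ge1,
\]
and $e^{-W}=0$ outside $K$. The set $K$ is open, convex and symmetric. Each $W_i=(W_i+4\log b_i)-4\log b_i$ is convex, so $Y$ is $1$-log-concave.

Call a probability law \emph{admissible} if its density is $e^{-|x|^2/4-W(x)}$ times a log-concave function and its barycenter lies in $\frac14K$. The law of $Y$ is admissible.

\begin{lemma}[Boundary estimate]\label{boundary}
There is a universal $C_0\ge1$ such that $\E_\pi\omega_i^2\le C_0^2$ for every admissible $\pi$ and every $i$.
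\end{lemma}
\begin{proof}
Put $\xi(x)=b_i(T_ix)$ and let $z$ be the barycenter of $\pi$. The law $\pi$ is $\frac12$-log-concave. By \eqref{frame}, the covariance of $T_iG$ is at most $I$, so $T_iG\cx G$. Thus \eqref{harge} and concavity give
\[
\E_\pi\xi\ge\E b_i(T_iz+\sqrt2G)
\ge\tfrac14b_i(4T_iz)+\tfrac1{\sqrt2}\E b_i(2G)+\bigl(\tfrac34-\tfrac1{\sqrt2}\bigr)b_i(0)\ge\tfrac1{25}.
\]
By \eqref{regular}, the density of $\xi^{-4}\pi$ is still $e^{-|x|^2/4}$ times a log-concave function. Normalize it to a probability law $\sigma$, and take $L_p$ norms under $\sigma$. Since $\xi$ is concave, Pr\'ekopa's theorem shows that $t\mapsto\sigma(\xi>t)$ is log-concave. It equals $1$ at $t=0$ and is at most $1/16$ at $t=2\|\xi\|_4$. Therefore $\sigma(\xi>2t\|\xi\|_4)\le16^{-t}$ for $t\ge1$, and $\|\xi\|_5\le C\|\xi\|_4$. It follows that
\[
\tfrac1{25}\le\E_\pi\xi=\|\xi\|_5^5/\|\xi\|_4^4\le C^5\|\xi\|_4 .
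\]
Since $\E_\pi\omega_i^2=\E_\pi\xi^{-4}=\|\xi\|_4^{-4}$, the lemma follows.
\end{proof}

\section{Smoothing by convolution}\label{smoothsec}
Let $\FF$ be the set of functions $\varphi:K\to\R$ such that both $\varphi$ and $|x|^2/4-\varphi$ are convex and nonnegative. For $\varphi\in\FF$ put
\[
\rho_\varphi(x)=e^{-|x|^2/2-W(x)+\varphi(x)}\ind_K(x).
\]
This function is $e^{-|x|^2/4-W}$ times a log-concave function.

\begin{lemma}\label{shift}
For $\rho=\rho_\varphi$, $x\in K$ and $h\in\R^n$,
\[
\sqrt{\rho(x+h)\rho(x-h)}\ge\rho(x)\Bigl(1-3\kappa\sum_i\omega_i(x)|T_ih|^2\Bigr).
\]
\end{lemma}
\begin{proof}
By \eqref{regular}, $4b_i^{-2}\nabla b_i\otimes\nabla b_i\preceq\nabla^2W_i\preceq\kappa b_i^{-2}I$. Hence $|\nabla b_i|\le\sqrt\kappa/2$ on $\{b_i>0\}$. We may assume that the right side in the lemma is positive. Then $\sqrt\kappa\,|T_ih|\le b_i(T_ix)$ for all $i$, so $b_i\ge b_i(T_ix)/2$ on the segment from $T_i(x-h)$ to $T_i(x+h)$. In particular $x\pm h\in K$, and the Hessian bound gives
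\[
\tfrac12\{W(x+h)+W(x-h)\}-W(x)\le2\kappa\sum_i\omega_i(x)|T_ih|^2.
\]
The corresponding difference for $|x|^2/2$ is $\frac12\sum_i|T_ih|^2$, and for $-\varphi$ it is nonpositive. Add these and use $e^{-t}\ge1-t$.
\end{proof}

The Hessian of $-\log\rho_\varphi$ can be unbounded. The next proposition bounds that of a convolution power on a large set. Invariance under permutations of the summands supplies the barycenter needed in Lemma~\ref{boundary}.

\begin{proposition}\label{smoothing}
For $\varphi\in\FF$ and $m\ge16C_0\kappa$, the function $\log\rho_\varphi^{*m}(s)+|s|^2/4$ is convex on $2K$.
\end{proposition}
\begin{proof}
Write $\rho=\rho_\varphi$. The function $\rho^{*m}$ is continuous and positive on $mK$. Fix $s\in2K$. Let $(X^1,\dots,X^m)$ have density proportional to $\prod_j\rho(x^j)$ on the affine space $\{\sum_jx^j=s\}$. This vector is exchangeable, so
\[
\E X^j=s/m\in\tfrac14K.
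\]
The density of $X^j$ is proportional to $\rho(x)\rho^{*(m-1)}(s-x)$, whose second factor is log-concave. Thus every $X^j$ has an admissible law, and $\E\omega_i(X^j)\le C_0$.

Translate each summand by $\pm h/m$. Cauchy--Schwarz, Lemma~\ref{shift}, the inequality $\prod_j(1-t_j)_+\ge1-\sum_jt_j$ for $t_j\ge0$, and \eqref{frame} yield
\[
\frac{\sqrt{\rho^{*m}(s+h)\rho^{*m}(s-h)}}{\rho^{*m}(s)}
\ge\E\prod_{j=1}^m\frac{\sqrt{\rho(X^j+h/m)\rho(X^j-h/m)}}{\rho(X^j)}
\ge1-\frac{3C_0\kappa}m|h|^2.
\]
The right side is at least $1-3|h|^2/16$, which is at least $e^{-|h|^2/4}$ for small $h$. So the continuous function in the statement is locally midpoint convex, and hence convex.
\end{proof}

\section{The invariant fixed point}\label{fixedsec}
\begin{proposition}\label{mixing}
Suppose that $K$ is bounded, and let $k_0=\lceil16C_0\kappa\rceil+1$. Every centered $\frac12$-log-concave vector $M$ with values in $K$ belongs to $\Sm_{k_0}(Y)$.
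\end{proposition}
\begin{proof}
Let $f_M$ be the density of $M$, taken to be zero outside $K$. For $\varphi\in\FF$ write $\rho=\rho_\varphi$ and define
\[
r(s)=\frac{f_M(s)}{\rho^{*k_0}(s)}\ind_K(s),\qquad
P_\varphi(x^1,\dots,x^{k_0})=r\Bigl(\sum_jx^j\Bigr)\prod_j\rho(x^j).
\]
Then $P_\varphi$ is an exchangeable probability density, and under it the sum has density $r\rho^{*k_0}=f_M$. Each summand has density $\rho e^{-\psi}$, where
\begin{equation}\label{psi}
e^{-\psi(x)}=\int_Kr(s)\rho^{*(k_0-1)}(s-x)\,ds,\qquad x\in K.
\end{equation}
The function $\psi$ is finite, because both convolution powers are bounded above and bounded away from zero on $2K$. We look for $\varphi$ such that $\rho e^{-\psi}$ is the density of $Y$.

On $K$ we have
\[
\log r(s)=\bigl(\log f_M(s)+|s|^2/4\bigr)-\bigl(\log\rho^{*k_0}(s)+|s|^2/4\bigr).
\]
This is concave by the hypothesis on $M$ and Proposition~\ref{smoothing}. Pr\'ekopa's theorem now shows that $\psi$ is convex. Next fix $s\in K$. For $x\in K$ we have $s-x\in2K$, and $|x|^2-|s-x|^2$ is affine in $x$. By Proposition~\ref{smoothing}, the function $x\mapsto e^{|x|^2/4}\rho^{*(k_0-1)}(s-x)$ is therefore log-convex on $K$. Mixtures of log-convex functions are log-convex by H\"older's inequality. Hence $|x|^2/4-\psi$ is convex as well. These two properties make $\psi$ differentiable, and
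\[
\Theta\varphi(x):=\psi(x)-\psi(0)-\ip{\nabla\psi(0)}{x}
\]
belongs to $\FF$.

Members of $\FF$ vanish to first order at $0$ and have $\frac12$-Lipschitz gradients. Since $K$ is bounded, $\FF$ is a compact convex set in the uniform norm. If $\|\varphi-\varphi'\|_\infty\le\delta$, then \eqref{psi} gives $\|\psi-\psi'\|_\infty\le(2k_0-1)\delta$. Uniform convergence of differentiable convex functions implies convergence of their gradients at $0$. Thus $\Theta$ is continuous, and Schauder's theorem gives $\varphi$ with $\Theta\varphi=\varphi$.

For this $\varphi$ the difference $\varphi-\psi$ is affine. Each summand therefore has the law of $Y$ tilted by $e^{\ip\theta x}$, for some $\theta\in\R^n$. By exchangeability its mean is $\E M/k_0=0$. The log-Laplace transform of $Y$ is strictly convex, and its gradient vanishes both at $0$ and at $\theta$. Hence $\theta=0$.
\end{proof}

\section{Truncation inside a subspace}\label{truncsec}
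For independent coordinates, the arguments of \cite{BMM,HWW} clip a reference vector and absorb the conditional mean of the discarded part. Clipping does not preserve a subspace, and projecting back destroys coordinatewise bounds on the residual. We use a log-concave kernel instead and estimate the residual in $\|\cdot\|_*$ alone. The estimate applies whenever the conditional means of the output lie deep inside $K$, and this is enough for a degree argument.

\begin{proposition}\label{truncation}
There is an integer $k_1\le C\sqrt\kappa$, depending only on $\kappa$, with the following property. Suppose that $K$ is bounded and that $A$ is subgaussian, with finitely many values, all in $\overline K$. Then $A$ can be coupled with a vector $Z\in K$ so that
\[
\E[Z\mid A]=A/k_1,
\]
and the law of $Z$ and all its conditional laws given $A$ are $\frac12$-log-concave.
\end{proposition}
\begin{proof}
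Fix
\[
\tau^2=\frac1{48C_0C_1\kappa},\qquad k_1=\lceil8C_1/\tau\rceil\ge8.
\]
If $A$ is constant, it is zero and $Z=Y$ works. Otherwise let $L$ label the values of $A$, and write $A/k_1=a^0_L$ with $a^0\in\mathcal E$. By \eqref{comparison},
\begin{equation}\label{target}
\|a^0\|_*\le\tau/8,\qquad a^0_l\in\tfrac14K\quad\text{for all }l.
\end{equation}

\paragraph{The kernel.}
Let $\mathcal B=\{a\in\mathcal E:\|a\|_*\le\tau/2\}$ and $\Gamma=\tau G$. For $a\in\mathcal B$, draw $L$ given $\Gamma$ with the weights of Lemma~\ref{gibbs}. Then $L$ has law $p$ and $\E[\Gamma\mid L]=a_L$. Given $\Gamma=g$, and independently of $L$, draw $Z$ with density
\begin{equation}\label{kernel}
\exp\Bigl(\frac{\ip zg}{2\tau^2}-\frac{|z|^2}{4\tau^2}-W(z)-\Lambda(g)\Bigr).
\end{equation}
The normalizing function $\Lambda$ is a log-Laplace transform, so it is convex. Completing the square shows that, given $L=l$, the density of $(\Gamma,Z)$ is proportional to
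\[
\exp\Bigl(-\frac{|z|^2}{8\tau^2}-W(z)\Bigr)\cdot\chi_l(g)\exp\Bigl(-\frac{|g-z/2|^2}{2\tau^2}-\Lambda(g)\Bigr).
\]
The factor after the dot is log-concave in $(g,z)$. By Pr\'ekopa's theorem, the conditional law $\pi_l$ of $Z$ has density $e^{-|z|^2/(8\tau^2)-W(z)}$ times a log-concave function. Omitting $\chi_l$ gives the same conclusion for the law $\pi=\sum_lp_l\pi_l$ of $Z$. All these laws are $(4\tau^2)^{-1}$-log-concave, and so $\frac12$-log-concave. The law $\pi$ is symmetric, hence admissible.

Define $\Phi:\mathcal B\to\mathcal E$ by $\Phi(a)_l=\E[Z\mid L=l]$. The function $g\mapsto\E[Z\mid\Gamma=g]$ is bounded and odd. By Lemma~\ref{gibbs}, $\Phi$ is continuous and odd. It remains to solve $\Phi(a)=a^0$.

\paragraph{The residual.}
We claim that
\begin{equation}\label{apriori}
\Phi(a)_l\in\tfrac14K\ \text{ for all }l\quad\Longrightarrow\quad\|a-\Phi(a)\|_*\le\tau/8.
\end{equation}
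Under this hypothesis every $\pi_l$ is admissible. The Hessian bound in \eqref{regular} and concavity of $b_i$ give, for $z,z'\in K$,
\begin{equation}\label{gradient}
|\ip h{\nabla W(z')-\nabla W(z)}|\le\kappa\sum_i\max\{\omega_i(z),\omega_i(z')\}\,|T_ih|\,|T_i(z'-z)|.
\end{equation}
The even convex function $W_i+4\log b_i$ is smallest at $0$, so $e^{-W_i}\le e^{-W_i(0)}b_i^4$. Together with \eqref{gradient} for $z=0$, this shows that $e^{-W}$ is Lipschitz on $\R^n$. Integration by parts in \eqref{kernel} therefore gives $\E[\Gamma-Z\mid\Gamma]=2\tau^2\E[\nabla W(Z)\mid\Gamma]$. Consequently
\[
a-\Phi(a)=2\tau^2R,\qquad R_l=\E_{\pi_l}\nabla W.
\]
These expectations exist by Lemma~\ref{boundary}, and $\E_\pi\nabla W=0$ by symmetry.

Let $p'$ be any law on the labels, and put $\pi'=\sum_lp'_l\pi_l$. Data processing gives $\KL(\pi'\Vert\pi)\le\KL(p'\Vert p)$. By \eqref{transport} there is a coupling of $Z\sim\pi$ and $Z'\sim\pi'$ with $\E|Z-Z'|^2\le8\tau^2\KL(p'\Vert p)$. The bound of Lemma~\ref{boundary} passes to mixtures, so
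$\E\max\{\omega_i(Z),\omega_i(Z')\}^2\le2C_0^2$. Now \eqref{gradient}, Cauchy--Schwarz and \eqref{frame} give
\[
\sum_lp'_l\ip h{R_l}=\E\ip h{\nabla W(Z')-\nabla W(Z)}\le4C_0\kappa\tau|h|\sqrt{\KL(p'\Vert p)}.
\]
By the Gibbs variational formula,
\[
\log\E e^{\ip h{R_L}}=\max_{p'}\Bigl\{\sum_lp'_l\ip h{R_l}-\KL(p'\Vert p)\Bigr\}\le4(C_0\kappa\tau)^2|h|^2.
\]
Thus $R_L/(3C_0\kappa\tau)$ is subgaussian. By \eqref{comparison}, $\|2\tau^2R\|_*\le6C_0C_1\kappa\tau^3=\tau/8$. This proves \eqref{apriori}.

\paragraph{The degree.}
Suppose $\Phi(a)=ta^0$ for some $t\in[0,1]$. Then \eqref{target} and \eqref{apriori} give $\|a\|_*\le\tau/4$. Hence $\Phi(\partial\mathcal B)$ misses the segment from $0$ to $a^0$, and the Brouwer degree of $\Phi$ is the same at the two ends of the segment. By Borsuk's theorem, a continuous odd map of a ball with no zero on the boundary has odd degree at $0$. The degree at $a^0$ is therefore nonzero, so $a^0\in\Phi(\mathcal B)$.
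\end{proof}

\section{Completion of the proof for sections}\label{finish}
We prove Theorem~\ref{main}. First let $K$ be bounded and let $A$ take finitely many values. With $Z$ from Proposition~\ref{truncation}, write
\[
\frac A{2k_1}=M+M',\qquad M=\frac Z2,\qquad M'=\frac{A/k_1-Z}2.
\]
The vector $M$ is centered, $\frac12$-log-concave and $K$-valued. The same holds for $M'$ conditionally on each value of $A$. Proposition~\ref{mixing} and closure under mixtures give $M,M'\in\Sm_{k_0}(Y)$. Therefore $A\in\Sm_{4k_0k_1}(Y)$.

For arbitrary $K$, multiply the density in \eqref{model} by $\prod_{j\le n}(1-\delta^2x_j^2/4)_+^6$, where $0<\delta\le1$. By Lemma~\ref{examples}, this defines a vector $Y_\delta$ of the form \eqref{model}, with bounded support and with matrix $(1+\delta^2)I$ in place of $Q$. If $A$ is finitely valued and $\delta$ is small, then $A/2$ satisfies \eqref{hyp} for $Y_\delta$. Since $Y_\delta\to Y$ in law as $\delta\downarrow0$, we obtain
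\[
A\in\Sm_k(Y),\qquad k=8k_0k_1\le C\kappa^{3/2}.
\]
A general $A$ is an $L_1$ limit of its conditional expectations on finite partitions. These satisfy \eqref{hyp} by Jensen's inequality, so the conclusion passes to the limit.

Finally, $Y$ satisfies \eqref{hyp} by \eqref{harge}. Both conditions are inherited by every vector dominated by $Y$ in convex order. This gives the last two assertions of the theorem.\qed

\section{Haar matrices, conditioned Gaussians, and signs}\label{blocksec}
We prove Theorem~\ref{blocks}. Let $k_2$ be the integer of Theorem~\ref{main} for $\kappa=6$. We apply that theorem with $T_i$ the projection onto the $i$th block, so that $Q=I$ and the blocks $Y_i$ are independent. After adding cancelling pairs, all three parts hold with $k=48k_2$.

\paragraph{Haar matrices.}
A real $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$. Thus $N_i(x)=\|x\|_{\rm op}/(4\sqrt{d_i})$ satisfies $\E N_i(G)\le1$ over either field. Let $Y_i$ have the corresponding density from Lemma~\ref{examples}(b). Theorem~\ref{main} gives $(\sqrt{d_i}A_i)_i\in\Sm_{k_2}(Y)$. It suffices to show that $Y_i/\sqrt{d_i}\in\Sm_{48}(U_i)$ for each $i$.

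The matrix $Y_i/(12\sqrt{d_i})$ is a contraction and is almost surely invertible. Its law is invariant under left multiplication by the group. In its polar decomposition $VP$, the factor $V$ is therefore Haar distributed and independent of $P$. If $2P$ is a sum of eight group elements $O_j(P)$, chosen measurably, then each $VO_j(P)$ is Haar distributed and $12VP\in\Sm_{48}(U_i)$.

Over the complex field, $2P$ is the sum of the two unitaries $P\pm\mathrm i\sqrt{I-P^2}$. Over the reals, diagonalize $P$. For $s,t\in[0,1]$,
\[
2\diag(s,t)=(s+t)I+(s-t)\diag(1,-1),
\]
and $cI$ is a sum of two plane rotations when $|c|\le2$. So four orthogonal matrices suffice in even dimension. In odd dimension $d_i\ge3$, split the diagonal matrix into two parts, each having a zero diagonal entry. In each part write that zero as $1+1-1-1$ and pair the other entries. This uses eight matrices. Cancelling pairs bring the other cases to eight.

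\paragraph{Conditioned Gaussians.}
Let $Y_i$ have the density of Lemma~\ref{examples}(b) for $N_i$. Then $A/2\in\Sm_{k_2}(Y)$, and it suffices to show that $2Y_i\in\Sm_{32}(H_i)$. Concavity gives $\E b_i(G)\ge\frac12\E b_i(2G)+\frac12\ge\frac12$, so $\E b_i(G)_+^4\ge1/16$. Hence the law of $Y_i$ is at most $16$ times the law of $H_i$. The law of $H_i$ is thus a mixture of the law of $Y_i$, with weight $1/16$, and a symmetric law $\nu$.

Choose one of $16$ pairs uniformly at random and set it equal to $(Y_i,Y_i)$. Set each of the other pairs equal to $(X,-X)$ with $X\sim\nu$. All $32$ entries have the law of $H_i$, and their sum is $2Y_i$.

\paragraph{Signs.}
Let $Y$ have independent coordinates with density proportional to $(1-x^2/4)_+^6$. Then $A/\lambda\in\Sm_{k_2}(Y)$. With $m=4\lambda k_2$ we can therefore write $2A=V^1+\dots+V^m$, where each $V^j$ has the law of $Y/2$. In particular each $V^j$ has independent centered coordinates in $[-1,1]$.

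We round these vectors by systematic sampling \cite{Madow}. Put $s_i^j=\sum_{j'\le j}(1+V_i^{j'})/2$. Let $\zeta_1,\dots,\zeta_n$ be uniform on $[0,1)$, independent of each other and of all $V^j$. Define
\[
\eps_i^j=2\bigl(\lfloor s_i^j+\zeta_i\rfloor-\lfloor s_i^{j-1}+\zeta_i\rfloor\bigr)-1\in\{-1,1\}.
\]
Since $s_i^m=m/2+A_i$ is an integer, telescoping gives $\sum_j\eps_i^j=2A_i$. Given $V^1,\dots,V^m$, the coordinates of $\eps^j$ are independent with means $V_i^j$. For every nonempty set $S$ of coordinates,
\[
\E\prod_{i\in S}\eps_i^j=\E\prod_{i\in S}V_i^j=0.
\]
So each $\eps^j$ is uniform on $\{-1,1\}^n$.\qed

\section{Convex subsets of sumsets}\label{setsec}
The passage from couplings to convex sets is a separation argument, as in the Gaussian case \cite{Song,HST}.

\begin{lemma}\label{separation}
Let $X$ be symmetric, integrable and not supported on a hyperplane. Let $F=-F$ be a set that carries no finitely supported law dominated by $8X$ in convex order. Then there is a seminorm $N$ with $\E N(X)\le1/4$ and $N\ge1$ on $F$.
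\end{lemma}
\begin{proof}
The seminorms with $\E N(X)\le1/4$ are uniformly Lipschitz and form a compact set for pointwise convergence. So we may assume that $F$ is finite and nonempty.

As $\phi$ ranges over Lipschitz convex functions, the vectors $(\phi(x)-\E\phi(8X))_{x\in F}$ form a convex cone. If this cone missed the open positive orthant, a separating functional would be a dominated law on $F$. Hence some $\phi$ satisfies $\min_F\phi>\E\phi(8X)$. Pass to its even part, subtract $\phi(0)$, and rescale. Then $\phi\ge0=\phi(0)$ and $\min_F\phi=1>\E\phi(8X)$. The gauge $N$ of $\{\phi\le1\}$ satisfies $N\le1+\phi$, so $\E N(8X)\le2$. Also $N(x)<1$ implies $\phi(x)<1$, so $N\ge1$ on $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{convexity}]
Let $X$ be as in the lemma, and suppose that every $A\cx X$ lies in $\Sm_k(X)$. Let $\PP(X\in D)>1-1/(16k)$ and $D_0=D\cap(-D)$. If $A\cx8X$, then $A\in\Sm_{8k}(X)$. By the union bound, all $8k$ summands lie in $D_0$ with positive probability. Lemma~\ref{separation} therefore applies to the complement of $\Sigma_{8k}D_0$ and gives
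\begin{equation}\label{large}
\{N\le1/2\}\subset\Sigma_{8k}D_0,\qquad\PP(N(X)\le1/2)\ge1/2.
\end{equation}
Since $0\in\Sigma_2D_0$, the number $8k$ can be replaced by any larger even number.

(ii) The vector $H$ is subgaussian by \eqref{harge}. The vector $(\sqrt{d_i}U_i)_i$ is subgaussian after division by a universal integer. Indeed, the conditional mean of a Gaussian matrix given its polar factor $V$ is $c_dV$ with $c_d\ge c\sqrt d$; see \cite{MP}. Theorem~\ref{blocks} thus supplies the hypothesis of \eqref{large} for $X=H$ and $X=U$.

(i) Apply Lemma~\ref{shift} with $\varphi=0$ and integrate, using Lemma~\ref{boundary}. The Hellinger affinity of the laws of $Y+h$ and $Y-h$ is then at least $1-3C_0\kappa|h|^2$, so their total variation distance is at most $\sqrt{6C_0\kappa}\,|h|$. Hence there is $r=r(\kappa)>0$ such that, for $|z|\le r$,
\[
\PP(z-Y\in D)=\PP(z+Y\in D)>1/3.
\]
Since $\PP(Y\in D)\ge2/3$, every such $z$ lies in $D+D$. Thus $\Sigma_{2j+1}D$ contains the open $jr$-neighborhood $D_j$ of $D$. If $\PP(Y\notin D_j)>0$, apply \eqref{transport} to the law of $Y$ conditioned on $D$, and to that law conditioned on the complement of $D_j$. The triangle inequality gives
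\[
jr\le\sqrt{2\log(3/2)}+\sqrt{-2\log\PP(Y\notin D_j)}.
\]
Choose $j=j(\kappa)$ so that $\PP(Y\notin D_j)<1/(16k)$, and apply \eqref{large} to $D_j$.

(iii) We first increase the density. Fix $0<\eta\le1/2$. Let $\eps'$ be obtained from $\eps$ by flipping the coordinates in a random set $J$, which contains each index independently with probability $\eta$. Put $w=\eps-\eps'$. The Walsh coefficients $c_S$ of $\ind_D$ vanish for odd $|S|$. Therefore
\[
\PP(\eps\in D\mid w)=\PP(\eps'\in D\mid w)=\sum_{S\subset J}c_S\prod_{i\in S}\eps_i.
\]
This variable has mean at least $2/3$ and variance $\sum_{S\ne\emptyset}\eta^{|S|}c_S^2\le\eta^2/4$. Whenever it exceeds $1/2$, we have $w\in D-D=D+D$. By Chebyshev's inequality, $\PP(w\notin D+D)\le9\eta^2$.

Run this flipping chain for $t=\lceil\eta^{-3/2}\rceil$ steps from a uniform starting point. Its eigenvalues are $(1-2\eta)^{|S|}$. Its restriction to the complement of $D$ thus has norm at most $1-2\eta+2\eta/3\le1-\eta$. With probability at least $1-9t\eta^2-e^{-\eta t}$, the chain visits $D$ and all its increments lie in $D+D$. In that event the starting point is a sum of at most $2t+1$ elements of $D$. Let $D_1$ be the symmetric set of all sign vectors with this property. For a small universal $\eta$, its density exceeds $1-1/(4k)$, with $k$ from Theorem~\ref{blocks}.

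By Theorem~\ref{blocks}(iii) with $\lambda=4$, every $(2\Z)^n$-valued $A\cx8\eps$ lies in $\Sm_{4k}(\eps)$. The union bound and Lemma~\ref{separation} give a seminorm $N$ with $\E N(\eps)\le1/4$ such that
\[
(2\Z)^n\cap\{N<1\}\subset\Sigma_{4k}D_1.
\]
Now let $z\in(2\Z)^n$, and let $S$ be the set of $i$ for which $z_i/2$ is odd. By Jensen's inequality, some choice $\sigma$ of signs on $S$, extended by zero, has $N(\sigma)\le1/4$. So $z$ is the sum of the two points $z/2\pm\sigma$ of $(2\Z)^n$, at which $N\le N(z)/2+1/4$. After $j$ rounds of halving, all $2^j$ pieces satisfy $N\le2^{-j}N(z)+1/2$. Hence $z$ is a sum of at most $1+4N(z)$ points of $\Sigma_{4k}D_1$. Take $\|x\|=N(x)+\frac12\|x\|_\infty$.
\end{proof}

\section{Examples, consequences, and limits}
For any spanning vectors $u_i$ and exponents $\beta_i\ge6$, Theorem~\ref{main} applies with a universal $k$ to the density proportional to $\prod_i(1-\ip{u_i}x^2)_+^{\beta_i}$. Here $\overline K$ is an arbitrary symmetric polytope and $Q=\sum_i2(\beta_i-4)u_i\otimes u_i$. For example, take a finite connected graph with a root. Let $Y$ be the random surface that vanishes at the root and has density proportional to $\prod_{vw}(1-(x_v-x_w)^2)_+^6$, the product being over edges. Then $Q$ is four times the Laplacian pinned at the root. Every random $1$-Lipschitz function that vanishes at the root, and whose Laplace transform is at most that of half the Gaussian free field, is a sum of $k$ such surfaces. The number $k$ does not depend on the graph.

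If $A\in\Sm_k(Y)$ and $F$ is any subadditive Borel function, then
\[
\PP(F(A)>kt)\le k\,\PP(F(Y)>t).
\]
Neither convexity nor homogeneity of $F$ is needed. In particular, the comparisons of Theorems~\ref{main} and \ref{blocks} extend to random sums with coefficients in $L_p$, $0<p<1$.

Restricting to convex test functions gives a decomposition formula for the prescribed-law functional of \cite{BMM,HWW}. For a finitely supported law $\mu$, let $B_Y(\mu)$ be the largest value of $\E\ip XY$ over couplings with $X\sim\mu$. Let $h_K$ be the support function of $K$, and let $G_Q=Q^{-1/2}G$. For $Y$ as in \eqref{model},
\begin{equation}\label{prescribed}
B_Y(\mu)\le\inf_v\bigl\{B_{G_Q}(v_\#\mu)+\E h_K(X-v(X))\bigr\}\le kB_Y(\mu),
\end{equation}
where $v$ ranges over maps from the support of $\mu$ to $\R^n$. To see this, let $\mathcal C_Y$ be the set of maps $a$ with $a(X)\cx Y$, and let $\mathcal K$ be the set of $\overline K$-valued maps. By Strassen's theorem, the support function of $\mathcal C_Y$ in $L_2(\mu;\R^n)$ is $v\mapsto B_Y(v_\#\mu)$. By \eqref{harge} and Theorem~\ref{main}, $\mathcal C_Y\subset\mathcal C_{G_Q}\cap\mathcal K\subset k\,\mathcal C_Y$. Since $0$ is interior to $\mathcal K$, the support function of the intersection is the infimal convolution of the two support functions. Evaluating at the identity map gives \eqref{prescribed}. For the cube this is the $\ell_1$ plus Gaussian decomposition. Formula \eqref{prescribed} uses only convex order, for which \cite{Weak} gives a general log-concave comparison, so we record it only as a consequence.

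The regularity assumption is a real restriction of the method. Uniform log-concavity absorbs the correction $\varphi$, and vanishing at the boundary gives Proposition~\ref{smoothing}. Hard constraints are treated only for disjoint blocks, in Theorem~\ref{blocks}. We do not treat the exponent $\beta=0$ on a general polytope, which would cover all symmetric convex bodies, nor sections of products with exponential tails. The exponent $6$ and the power $\kappa^{3/2}$ have not been optimized.

\paragraph{Sources of the ideas.}
The use of log-concave posteriors, of group invariance to identify their means, and of a residual that is small in convex order comes from \cite{BMM,HWW}. Lemma~\ref{gibbs}, and the splitting of a dominated vector into a reference vector and a conditionally log-concave fluctuation, come from \cite{HST}. Couplings with a prescribed sum belong to the theory of complete mixability \cite{WW}. The equation $\Theta\varphi=\varphi$ is a Schr\"odinger system with many marginals; convexity bounds for the system with two marginals appear in \cite{FGP,CP}. The contributions here are the boundary and smoothing estimates, their use in the fixed point, the truncation inside a subspace, and the exact representations that result.

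\begin{thebibliography}{99}
\bibitem{BL} W. Bednorz and R. Lata\l a, On the boundedness of Bernoulli processes, \emph{Ann. of Math.} 180 (2014), 1167--1203.
\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller, An invariant variational proof for canonical processes with independent symmetric log-concave tails, arXiv:2609.19982.
\bibitem{BobLed} S. G. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.
\bibitem{CP} S. Chewi and A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, \emph{C. R. Math.} 361 (2023), 1471--1482.
\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
\bibitem{FGP} M. Fathi, N. Gozlan and M. Prod'homme, A proof of the Caffarelli contraction theorem via entropic regularization, \emph{Calc. Var. Partial Differential Equations} 59 (2020), article 96.
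\bibitem{vH} R. van Handel, On the subgaussian comparison theorem, preprint, 2025.
\bibitem{Harge} G. Harg\'e, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, \emph{Probab. Theory Related Fields} 130 (2004), 415--440.
\bibitem{HWW} X. Hu, H. Wang and X. Wu, Majorizing measures for canonical processes with log-concave tails, arXiv:2609.13959.
\bibitem{HST} D. M. Hua, A. Song and S. Tudose, On Talagrand's convexity conjecture, arXiv:2605.10908.
\bibitem{Madow} W. G. Madow, On the theory of systematic sampling, II, \emph{Ann. Math. Statist.} 20 (1949), 333--354.
\bibitem{MP} M. B. Marcus and G. Pisier, \emph{Random Fourier Series with Applications to Harmonic Analysis}, Princeton University Press, 1981.
\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
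\bibitem{Song} A. Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342.
\bibitem{ST} A. Song and M. Talagrand, A very short proof of the subgaussian convex-order comparison theorem, arXiv:2610.07876.
\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{Tal} M. Talagrand, Are all sets of positive measure essentially convex?, in \emph{Geometric Aspects of Functional Analysis}, Oper. Theory Adv. Appl. 77, Birkh\"auser, 1995, 295--310.
\bibitem{WW} B. Wang and R. Wang, The complete mixability and convex minimization problems with monotone marginal densities, \emph{J. Multivariate Anal.} 102 (2011), 1344--1360.
\bibitem{Tilts} \emph{Suprema of unconditional log-concave processes and the entropy of exponential tilts}, preprint, arXiv:2612.33733.
\bibitem{Weak} \emph{Weak domination and convex order for Rademacher series}, preprint, arXiv:2612.36381.
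\end{thebibliography}
\end{document}
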